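# A Linearization Theorem for Uncoordinated Optimization Dynamics with Size-Independent Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical deterministic agents that minimize a smooth strongly convex function. Each agent controls one coordinate, samples only its own partial derivative, and uses a periodic timer started at an arbitrary time on a grid of $p$ slots per period. Its update rule may use unlimited memory and any restarting logic. We prove that if such a rule converges exponentially for all costs with given curvature bounds, with constants independent of the number of agents, then it can be replaced by a momentum rule with finitely many constant coefficients. The losses in rate and in curvature range are arbitrarily small, and the replacement is input-to-state stable. As a consequence, for condition number $\kappa\ge2$ and $p\ge2$, the best time constant over all such rules is $\Theta(\kappa\log p)$ periods. With unrestricted start times, no such rule has a size-independent exponential rate. A coordinated start restores the time constant $O(\sqrt\kappa)$.

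## I. Introduction

We consider $n$ agents that solve

$$\min_{x\in\mathbb R^n}\ \phi(x_1,\dots,x_n),\tag{1}$$

where $\phi$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa:=L/\mu$. Agent $i$ controls $x_i$ and measures $\nabla_i\phi(x)$. This information pattern arises in dual methods for network optimization and in price-based resource allocation.

Restarting is a standard way to make momentum methods fast and robust [2], [3]. Ochoa, Poveda, Uribe and Quijano [1] extended it to networks. They gave each node a timer and synchronized the timers through reset messages between neighbors. In their simulations, the dual variables fail to converge when these messages are removed. This leaves open whether a better local restarting logic could do without coordination and, more generally, what hybrid mechanisms can achieve on their own.

The closest results concern particular algorithms or linear ones. The accelerated asynchronous gossip method of [4] uses a common clock, and the totally asynchronous Nesterov method of [5] requires a diagonally dominant Hessian. Numerical evidence in [6] indicates that a standard accelerated coordinate method loses its acceleration under cyclic updates. Oswald [7] proved that Gauss–Seidel iterations can suffer a slowdown logarithmic in the dimension, and [8] gives logarithmic upper bounds for cyclic block methods on quadratic problems. Fundamental limits for linear time-invariant (LTI) methods and protocols appear in [9]–[11].

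Such limits need not apply to rules with timers and resets. For instance, periodic controllers can have much larger gain margins than any LTI controller [12]. Nonlinear time-varying control is known to bring no advantage against certain unstructured dynamic uncertainties [13], but the uncertainty in (1) is a static gradient map.

Our main contribution is a *linearization theorem* for problem (1). It applies to identical deterministic agents that exchange no messages, start their timers at arbitrary times, and guarantee a rate that does not depend on $n$. For these agents, resets, time-varying coefficients, adaptation and unbounded memory can all be replaced by constant momentum coefficients, with an arbitrarily small loss in rate and curvature range. No continuity or robustness of the original rule is assumed, and the conclusion covers nonquadratic costs. The theorem reduces lower bounds for all rules to a frequency-domain computation, which we carry out to determine the optimal order of convergence.

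Section II introduces the cost classes, and Section III states the model and the results. Section IV gives the rules that attain the upper bounds. Section V contains the analysis, and Section VI concludes.

*Notation:* $|\cdot|$ is the Euclidean norm, $x^*$ is the minimizer of $\phi$, and $\mathbf 1\{\cdot\}$ is an indicator. Intervals of time are intervals of integers.

## II. Preliminaries

Let $\mathcal S_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, in all finite dimensions. Set $\lambda:=(L+\mu)/2$ and $\beta:=(L-\mu)/2$. For $0\le b<\lambda$, let $\mathcal F_b$ be the class of functions

$$\phi(x)=\tfrac\lambda2|x-x^*|^2+\psi(x-x^*),\tag{2}$$

where $\nabla\psi(0)=0$ and $\nabla\psi$ is $b$-Lipschitz. It is standard that $\mathcal F_b=\mathcal S_{\lambda-b,\lambda+b}$, so $\mathcal F_\beta=\mathcal S_{\mu,L}$. Each $\mathcal F_b$ is closed under sums of functions of disjoint sets of variables.

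## III. Optimization Dynamics without Coordination

### A. Agents and Timers

Time is divided into slots $t\in\mathbb Z$, and every timer has a period of $p\ge1$ slots. Agent $i$ starts at a time $t_i\in\mathbb Z$ and *ticks* at the times $t_i+mp$, $m\ge0$. Its *phase* is $t_i$ modulo $p$. We write $t_*:=\max_i t_i$.

A *rule* is a sequence of Borel maps $\mathcal R_m:\mathbb R^{m+2}\to\mathbb R$, $m\ge0$, shared by all agents. It may depend on $\mu$, $L$ and $p$. Agent $i$ holds an initial value $x_i^0$ for $t\le t_i$. At its tick $t=t_i+mp$ it performs the update

$$g_{i,m}=\nabla_i\phi(x(t))+e_i(t),\qquad x_i(t+1)=\mathcal R_m(x_i^0,g_{i,0},\dots,g_{i,m}).\tag{3}$$

At other times $x_i$ does not change and $e_i(t)=0$. A solution is *undisturbed* if $e\equiv0$. Every deterministic restarting mechanism driven by the agent's own timer and measurements has the form (3). There are no delays and no clock drift.

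**Definition 3.1.** A rule has *time constant* $T>0$ on a class of costs if there is $M\ge1$ such that every undisturbed solution satisfies

$$|x(t)-x^*|\le M e^{-\frac{t-t_*}{pT}}\max_{s\le t_*}|x(s)-x^*|,\qquad t\ge t_*,\tag{4}$$

for all $n$, all costs in the class, all initial values and all start times. □

Thus $T$ is measured in periods. The constant $M$ may depend arbitrarily on $\kappa$ and $p$, and nothing is required before the last agent starts.

### B. Linear Rules

Let $X_m$ and $g_m$ be the value and the measurement of an agent at its $m$-th tick, with $X_m:=X_0$ and $g_m:=0$ for $m<0$. We call a rule *linear* if

$$X_m=\sum_{k=1}^{J}c_k\,(X_{m-k}-\eta\, g_{m-k}),\qquad \sum_{k=1}^Jc_k=1,\tag{5}$$

for fixed $\eta>0$ and $c_1,\dots,c_J\in\mathbb R$. The next value is then a fixed affine combination of the last $J$ gradient steps. Gradient descent has $J=1$, and Nesterov's constant-momentum method has $J=2$.

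### C. Main Results

**Theorem 3.1.** Let $p\ge1$ and $0<\mu<L$. Suppose that some rule has time constant $T$ on $\mathcal S_{\mu,L}$. Then, for every $T'>T$ and $\varepsilon\in(0,\beta)$, there is a linear rule with $\eta=1/\lambda$ that has the following properties on $\mathcal S_{\mu+\varepsilon,L-\varepsilon}$:

- **(P.1)** It has time constant $T'$.
- **(P.2)** There is $M'$, independent of $n$, the cost and the start times, such that every solution of (3) satisfies, for $t\ge t_*$,

$$|x(t)-x^*|\le M'\Big(e^{-\frac{t-t_*}{pT'}}\max_{s\le t_*}|x(s)-x^*|+\max_{s<t}e^{-\frac{t-s}{pT'}}|e(s)|\Big).$$

Let $T_p(\kappa)$ be the infimum of the time constants of all rules on $\mathcal S_{\mu,L}$, and let $T_p^{\rm lin}(\kappa)$ be the infimum over linear rules. By rescaling the measurements, both depend only on $p$ and $\kappa$, and both are nondecreasing in $\kappa$. Theorem 3.1 gives

$$T_p^{\rm lin}(\kappa')\le T_p(\kappa)\le T_p^{\rm lin}(\kappa),\qquad 1<\kappa'<\kappa.$$

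Hence $T_p(\kappa)=T_p^{\rm lin}(\kappa)$ for all but at most countably many $\kappa$. Property (P.2) shows that robustness to measurement errors comes at no further cost in rate.

**Theorem 3.2.** For all $\kappa>1$ and $p\ge2$,

$$\frac{(\kappa-1)\log_2p}{36}\ \le\ T_p(\kappa)\ \le\ 8\kappa\lceil\log_2p\rceil .$$

In contrast, $T_1(\kappa)\le2\sqrt\kappa$. Moreover, if all start times are required to lie within $p$ consecutive slots, then some rule satisfies (4) with $T=4\sqrt\kappa$, for every $p$.

Two phases are therefore enough to rule out acceleration.

**Corollary 3.3.** Let $\kappa>1$, and let the timers have unit period and arbitrary real start times. Then no rule satisfies (4), with $pT$ replaced by $T$, on all of $\mathcal S_{\mu,L}$ for finite $M$ and $T$.

Indeed, restricting the start times to multiples of $1/p$ would give $T\ge T_p(\kappa)$ for every $p$.

**Remark 3.1.** The bounds are worst-case over all costs in the class and all network sizes. We do not claim them for a fixed graph, for the particular dual costs in [1], or for randomized agents. The algorithm in [1] exchanges reset messages and lies outside the model.

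## IV. Examples

The following rules establish the upper bounds in Theorem 3.2.

### A. Gradient Descent

Let $p\ge2$, $\ell:=\lceil\log_2p\rceil$, $J=1$ and $\eta=1/(\ell L)$. Consider $p$ consecutive slots after $t_*$, with states $x^0,\dots,x^p$. Write $\nabla_j$ for the block of agents that tick in slot $j\in[0,p)$, and set $u:=x^p-x^0$. We use the classical dyadic argument of Rademacher and Menshov, whose matrix version appears in [7].

Let $j_k$ be $j$ with its last $k$ binary digits set to zero. Then

$$\nabla_j\phi(x^j)-\nabla_j\phi(x^0)=\sum_{k=0}^{\ell-1}\big[\nabla_j\phi(x^{j_k})-\nabla_j\phi(x^{j_{k+1}})\big].$$

The $k$-th term vanishes unless $j$ is in the right half of a dyadic interval of length $2^{k+1}$. Its squared norms, summed over that half, are at most $L^2$ times the squared displacement during the left half. Summing over the intervals, each $k$ contributes a vector of norm at most $L|u|$. Hence $|\nabla\phi(x^0)|\le|u|/\eta+\ell L|u|=2|u|/\eta$, and

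$$\phi(x^0)-\phi(x^p)\ge\frac{|u|^2}{2\eta}\ge\frac{\eta}{8}|\nabla\phi(x^0)|^2\ge\frac{\phi(x^0)-\phi(x^*)}{4\kappa\ell}.$$

Since $\phi$ never increases, (4) holds with $T=8\kappa\ell$ and $M=2\sqrt\kappa$.

### B. Simultaneous Ticks and Coordinated Starts

Let $p=1$, $\eta=1/L$ and $(c_1,c_2)=(1+b,-b)$, where $b=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. After $t_*$ this is Nesterov's method. If $y$ denotes the most recent gradient step, then

$$\phi(y)-\phi(x^*)+\tfrac\mu2\big|x+\sqrt\kappa(x-y)-x^*\big|^2$$

contracts by the factor $1-1/\sqrt\kappa$ at each iteration, from any state [18, Ch. 4]. At time $t_*$ we have $|y-x^*|\le2|x(t_*-1)-x^*|$. Thus (4) holds with $T=2\sqrt\kappa$.

Now let $p$ be arbitrary, with all start times within $p$ consecutive slots. Each agent records its measurement and holds its value at even ticks, and applies the Nesterov update at odd ticks. All measurements recorded in one period are taken at the same point. One exact Nesterov iteration is therefore completed every two periods, and $T=4\sqrt\kappa$.

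## V. Analysis

We begin with a lemma that absorbs disturbances into the cost.

**Lemma 5.1.** There is an absolute constant $C_0$ with the following property. Let $z_1,\dots,z_k$ be distinct points of a set $Z\subset\mathbb R^n$. Suppose that $z_j$ is at distance at least $2r_j>0$ from the rest of $Z$, and let $C_0|e_j|\le\delta r_j$. Then there is a function $h$ with $\delta$-Lipschitz gradient such that $\nabla h(z_j)=e_j$ for all $j$, and $\nabla h=0$ at all other points of $Z$.

*Proof:* Fix a smooth $\chi$ that equals one near $0$ and vanishes on $[1,\infty)$. Take $h(z)=\sum_j\chi(|z-z_j|^2/r_j^2)\langle e_j,z-z_j\rangle$. The summands vanish outside disjoint open balls, and the Hessian of the $j$-th has norm at most $C_0|e_j|/r_j$. ■

### A. Proof of Theorem 3.1

The proof has seven steps. Steps 1 and 2 derive a disturbance gain from the undisturbed bound (4). Steps 3 to 5 transfer this gain to an LTI filter. Steps 6 and 7 turn the filter into a rule of the form (5). We borrow Gaussian regression from statistical linearization [14], the superposition of time shifts from [15], and the homotopy argument from [16].

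Set $\delta:=\varepsilon/4$, $\rho_0:=e^{-1/(pT)}$ and $\rho_1:=e^{-1/(pT')}$. Fix a rational $\rho\in(\rho_0,\rho_1)$, and define

$$\|v\|^2:=\sum_{t\in\mathbb Z}\rho^{-2t}|v(t)|^2.$$

Let $\Pi_t$ be the coordinate projection onto the agents whose phase is $t$ modulo $p$.

#### Step 1: Transient Disturbances

**Lemma 5.2.** There is $C_1$ such that the following holds for the given rule. Let $\phi\in\mathcal F_{\beta-\delta}$, let all start times lie in $[\tau_0,\tau_1]$, and let $e(t)=0$ for $t>\tau_1$. Then, for $t\ge\tau_1$,

$$|x(t)-x^*|\le C_1\rho_0^{\,t-\tau_1}\Big(\max_{s\le\tau_1}|x(s)-x^*|+(\tau_1-\tau_0+1)\max_s|e(s)|\Big).$$

*Proof:* If $e\equiv0$, use (4). Otherwise, we generate $e$ by adding agents. Choose an integer $W$ with $M\rho_0^W\le1/2$, and set

$$R:=4\sqrt{W+1}\,C_0\max_s|e(s)|/\delta.$$

Let $v$ be the undisturbed solution of one agent with cost $\frac\lambda2v^2$, started at time $0$ from the value $R$. By (4), $|v(l)|\le MR$ for all $l$, and $|v(l)|\le R/2$ for $l\ge W$. For every integer $k\ne0$,

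$$\sum_{l=0}^W|v(l+k)-v(l)|\ge R/2.$$

To see this, telescope in steps of $k$, upward from $0$ if $k>0$ and downward from $W$ if $k<0$.

Add one copy of this agent for each start time $a\in[\tau_0-W,\tau_1]$. Put $z(t):=(x(t),(v(t-a))_a)$ and $z^*:=(x^*,0)$. For $t\in[\tau_0,\tau_1]$, the point $z(t)$ is at distance at least $R/(2\sqrt{W+1})$ from $z^*$ and from every $z(t')$ with $t'\ne t$. Lemma 5.1 gives $h$ with $\nabla h(z^*)=0$ and $\nabla h(z(t))=(e(t),0)$ for all $t$.

The sum of $\phi$, the added quadratic costs and $h$ belongs to $\mathcal F_\beta$. Its minimizer is $z^*$, and $z$ is an undisturbed solution whose last start time is $\tau_1$. The added coordinates have norm at most $MR\sqrt{\tau_1-\tau_0+W+1}$, so (4) gives the claim. ■

#### Step 2: A Finite Gain

An *experiment of length $K\ge1$* consists of a cost (2), a phase for each agent, and a reference $y:\mathbb Z\to\mathbb R^n$ with $y(t)=0$ for $t<0$ and $y(t)=x^*$ for $t\ge K$.

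To *perform it at age $A$*, start the agents from $0$ at any times in $[-2A,-A]$ that have the prescribed phases, and give agent $i$ the measurement $\lambda(x_i(t)-y_i(t))$ at each tick. By (4) for a single agent, $x(t)=0$ for $t\le0$. Define

$$e(t):=-\Pi_t\big[\lambda(y(t)-x^*)+\nabla\psi(x(t)-x^*)\big],\qquad t\in\mathbb Z.\tag{6}$$

Then $x$ solves (3), with disturbance given by (6) on the agents that have started.

**Lemma 5.3.** Let $\Gamma:=4C_0/(\delta(1-\rho))$. For each $K$ there is $A_K$ such that every experiment of length $K$ with cost in $\mathcal F_{\beta-2\delta}$, performed at an age $A\ge A_K$, satisfies

$$\|x-x^*\|\le\Gamma\|e\|<\infty.\tag{7}$$

*Proof:* The constants $C_K$ below do not depend on $A$ or on the experiment. Agent $i$ alone solves (3) for the cost $\frac\lambda2(x_i-x_i^*)^2$, with disturbance $\lambda(x_i^*-y_i)$. Let $b_i$ be the largest value of $|y_i-x_i^*|$ at its ticks.

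Apply Lemma 5.2 successively with $\tau_1=0,1,\dots,K$. Each time, remove the disturbance after $\tau_1$, which does not affect $x_i(\tau_1+1)$. This gives $|x_i(t)-x_i^*|\le C_KAb_i\rho_0^t$ for $t\ge0$, so both norms in (7) are finite. Also, (6) gives $\sum_ib_i^2\le C_K(\|x-x^*\|+\|e\|)^2$.

Suppose that $\sigma:=\|x-x^*\|>\Gamma\|e\|$. Then, for all $t$,

$$|x(t)-x^*|\le C_KA\sigma\rho_0^{\max(t,0)},\qquad |e(t)|\le C_KA\sigma.\tag{8}$$

Choose $D>0$ so that $D\rho^{2r}$ is an integer for $0\le r\le A$. Form a network with $D\rho^{2r}$ copies of the experiment delayed by $r$ slots, for each such $r$. Its cost is the sum of the copied costs, and its start times lie in $[-2A,0]$. Denote its state, minimizer and disturbance by $z$, $z^*$ and $E$. Then

$$|z(t)-z^*|^2=D\rho^{2t}\sum_{u=t-A}^{t}\rho^{-2u}|x(u)-x^*|^2,\qquad |E(t)|\le\sqrt D\,\sigma\rho^t/\Gamma.$$

Let $\tau_1:=\lceil\sqrt A\rceil$ and $\tau_2:=\lfloor A/2\rfloor$. By (8), as $A\to\infty$,

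$$|z(t)-z^*|=(1+o(1))\sqrt D\,\sigma\rho^t,$$

uniformly over experiments and over $t\in[\tau_1,\tau_2]$. For large $A$, each of these points $z(t)$ is therefore at distance at least $\frac12(1-\rho)\sqrt D\sigma\rho^t$ from the others and from $z^*$. By the choice of $\Gamma$, Lemma 5.1 gives $h$ with $\nabla h(z^*)=0$ and $\nabla h(z(t))=E(t)$ on $[\tau_1,\tau_2]$.

Add $h$ to the cost. The new cost is in $\mathcal F_{\beta-\delta}$ and has the same minimizer, and $z$ is a solution whose disturbance vanishes on $[\tau_1,\tau_2]$. By (8), its error and disturbance are at most $C_KA\sqrt D\sigma$ up to time $\tau_1$. Disturbances after $\tau_2$ do not affect $z(\tau_2)$, so Lemma 5.2 yields

$$\rho^{\tau_2}\le C_KA^2\rho_0^{\,\tau_2-\tau_1}.$$

Since $\rho>\rho_0$, this fails for all large $A$. ■

#### Step 3: Gaussian Regression

Let $\mathcal D$ be the set of real sequences $d$ with $d_k=-1$ for $k\le0$ and $|d|_\rho^2:=\sum_{k\ge0}\rho^{-2pk}d_k^2<\infty$. We regard $1+d$ as the step response of a filter with coefficients $c_k:=d_k-d_{k-1}$, $k\ge1$, which sum to one. Its response to a reference $y$ is

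$$x^d(t):=\sum_{u<t}c_{\lceil(t-u)/p\rceil}\Pi_uy(u).\tag{9}$$

For an experiment, the increments $\partial y(u):=\Pi_u(y(u)-y(u-p))$ vanish outside $[0,K+p)$, and

$$x^d(t)-x^*=\sum_ud_{\lceil(t-u)/p\rceil}\,\partial y(u).\tag{10}$$

Let $e^d$ be given by (6) with $x=x^d$. For an experiment $\theta$, set

$$V_\theta(d):=\|x^d-x^*\|^2-\Gamma^2\|e^d\|^2 .$$

This function is continuous with respect to $|\cdot|_\rho$. We seek one filter $d$ that makes $V_\theta(d)\le0$ for many experiments at once.

Fix experiments $\theta_1,\dots,\theta_q$ of a common length $K$, with costs in $\mathcal F_{\beta-3\delta}$. For a probability vector $\pi\in\mathbb R^q$, place them side by side after scaling $\theta_l$ by $\sqrt{\pi_l}$. Scaling multiplies $y$ and $x^*$ by $\sqrt{\pi_l}$ and replaces $\psi$ by $\pi_l\psi(\cdot/\sqrt{\pi_l})$, or by zero if $\pi_l=0$. The combined experiment has $V=\sum_l\pi_lV_{\theta_l}$. Denote its data by $y,x^*,\psi$ and its phases by $j_i$.

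Fix $\alpha\in(0,1]$ and an integer $N\ge2$. In Steps 3 and 4, the constants $C$ do not depend on $\pi$, $\alpha$ or $N$. Let $S_i$ be the set of the $N$ integers $s\in[0,pN)$ with $j_i+s\equiv0$ modulo $p$. Using independent standard Gaussian variables $\xi_{i,s}$ and $\zeta_m$, define the scalar reference

$$Y(t):=\sum_i\sum_{s\in S_i}\rho^s\xi_{i,s}\,y_i(t-s)+\sqrt\alpha\sum_{m=0}^{N+K}\rho^{pm}\zeta_m\mathbf 1\{t\ge pm\}.\tag{11}$$

It equals a random constant $Y^*$ for $t\ge p(N+K)$. Set $N':=pN^2$ and $K':=p(N+K)+N'$. Fix a multiple $A$ of $p$ with $A\ge\max(A_{K'},N')$. Let $X$ be the response to the reference $Y$ of one agent that uses the given rule and starts from $0$ at time $-2A$.

Consider the increments $\Delta_m:=Y(pm)-Y(pm-p)$, $0\le m\le N+K$. Their covariance $\Sigma_\pi$ is affine in $\pi$ and positive definite. We have $X-Y^*=\Xi(\Delta)$ for a Borel map $\Xi$ that does not depend on $\pi$. Lemma 5.3 with $\psi=0$ shows that $\|\Xi(\Delta)\|$ grows at most linearly in $|\Delta|$, and that

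$$\mathbb E\|X-Y^*\|^2\le\Gamma^2\lambda^2\,\mathbb E\|Y-Y^*\|^2\le CN.\tag{12}$$

The variable $X(t)$ depends on $t$ only through $\lceil t/p\rceil$, and it is a function of the $\Delta_m$ with $pm<t$. A Gaussian variable orthogonal to these increments is independent of them. Since $Y^*=\sum_m\Delta_m$, the $L^2$ projection of $X(t)-Y^*$ onto the span of *all* the $\xi_{i,s}$ and $\zeta_m$ therefore has the form

$$\sum_md^{(m)}_{\lceil t/p\rceil-m}\Delta_m,\qquad\text{with } d_k^{(m)}=-1\text{ for }k\le0.\tag{13}$$

Bessel's inequality for the $\zeta_m$, together with (12), gives

$$\sum_m|d^{(m)}|_\rho^2\le CN/\alpha.\tag{14}$$

Define $d^\pi:=\frac1N\sum_{m=0}^{N-1}d^{(m)}\in\mathcal D$, so that $|d^\pi|_\rho^2\le C/\alpha$. Each $d^{(m)}$ is a shifted subsequence of $\mathbb E[(\Sigma_\pi^{-1}\Delta)_m\Xi(\Delta)]$. Dominated convergence, applied to the Gaussian density, shows that $\pi\mapsto d^\pi$ is continuous.

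Next, define

$$v_i(t):=\frac1N\sum_{s\in S_i}\rho^{-s}\,\mathbb E\big[\xi_{i,s}(X(t+s)-Y^*)\big].$$

Since $\mathbb E[\xi_{i,s}\Delta_m]=\rho^s\partial y_i(pm-s)$, equation (13) gives

$$v_i(t)=\sum_{u\equiv j_i}\partial y_i(u)\,\frac1N\sum_{s\in S_i}d^{((u+s)/p)}_{\lceil(t-u)/p\rceil}.$$

The inner average runs over $N$ consecutive filters, and it differs from the average defining $d^\pi$ in at most $2(K+1)$ terms. By (10), (14) and the Cauchy–Schwarz inequality,

$$\|v-(x^{d^\pi}-x^*)\|\le C/\sqrt{\alpha N}.\tag{15}$$

#### Step 4: A Population That Follows the Filter

Consider agents indexed by $(a,\omega)$, where $a\in[0,N')$ and $\omega$ is a sample of the Gaussian variables. Agent $(a,\omega)$ is the agent of Step 3 delayed by $a$ slots. Its state, reference and target are

$$\mathbf x(t)=X(t-a),\qquad\mathbf y(t)=Y(t-a),\qquad\mathbf x^*=Y^*.$$

We use the inner product $\langle f,f'\rangle:=\sum_a\rho^{2a}\mathbb E[f(a,\cdot)f'(a,\cdot)]$. For $r\in\mathcal I:=[pN,N')$, set

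$$U_{i,r}(a,\omega):=N^{-1/2}\rho^{-a}\xi_{i,r-a}(\omega)\,\mathbf 1\{r-a\in S_i\}.$$

These functions are orthonormal, and $U_{i,r}$ is supported on agents of phase $j_i+r$. Direct substitution gives

$$\langle U_{i,r},\mathbf x(t)-\mathbf x^*\rangle=\sqrt N\rho^rv_i(t-r),\tag{16}$$

$$\mathbf y(t)-\mathbf x^*=\sum_{r\in\mathcal I}\sum_i\sqrt N\rho^r\big(y_i(t-r)-x_i^*\big)U_{i,r}+\mathbf w(t).$$

Here $\mathbf w$ collects the terms of (11) that contain some $\zeta_m$ or have $a+s\notin\mathcal I$. Hence $\Pi_t\mathbf w(t)$ is orthogonal to every $U_{i,r}$. For each $s$ there are $pN$ values of $a$ with $a+s\notin\mathcal I$, so $\|\mathbf w\|^2\le C(N^2+\alpha NN')$.

Give the population the cost (2), with $\psi$ replaced by

$$\Psi(f):=\sum_{r\in\mathcal I}N\rho^{2r}\,\psi\Big(\frac{(\langle U_{i,r},f\rangle)_i}{\sqrt N\rho^r}\Big).$$

Its gradient is $(\beta-3\delta)$-Lipschitz. It does not depend on the nonlinear part of the response, which is orthogonal to the $U_{i,r}$. Let

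$$\bar e(t):=-\Pi_t\big[\lambda(y(t)-x^*)+\nabla\psi(v(t))\big].$$

By (16), the disturbance (6) of the population is

$$\mathbf e(t)=\sum_{r\in\mathcal I}\sum_i\sqrt N\rho^r\,\bar e_i(t-r)U_{i,r}-\lambda\Pi_t\mathbf w(t).\tag{17}$$

Inequality (7) also holds for this infinite population. To verify it, sample $n'$ agents independently from the normalized measure, and use the empirical inner product in the definition of $\Psi$. This inner product is a multiple of the Euclidean one, and the factor is absorbed by rescaling the cost. Almost surely, the Gram matrix of the finitely many $U_{i,r}$ tends to the identity as $n'\to\infty$. For large $n'$ we thus obtain an experiment of length $K'$ with cost in $\mathcal F_{\beta-2\delta}$, performed at age $A$, so it satisfies (7).

By (12) and the strong law of large numbers in Hilbert space, the empirical versions of the sequences (16) converge in $\|\cdot\|$. Since $\nabla\psi$ is Lipschitz, replacing them by their limits changes the norm of the disturbance by $o(1)$. The remaining squared norms are empirical means of fixed integrable functions. Hence (7) passes to the limit.

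Combining (7), (16), (17) and Bessel's inequality,

$$N|\mathcal I|\,\|v\|^2\le\Gamma^2N|\mathcal I|\,\|\bar e\|^2+C(N^2+\alpha NN').$$

Divide by $N|\mathcal I|=pN^2(N-1)$. Using (15) and $|d^\pi|_\rho^2\le C/\alpha$, we conclude that, for every $\pi$,

$$\sum_l\pi_lV_{\theta_l}(d^\pi)\le C\Big(\alpha+\frac1{\alpha\sqrt N}\Big).\tag{18}$$

#### Step 5: One Filter for All Experiments

Map $\pi$ to the Euclidean projection of $\pi+(V_{\theta_l}(d^\pi))_l$ onto the probability simplex. This map is continuous, so it has a fixed point by Brouwer's theorem. At a fixed point, the left side of (18) equals $\max_lV_{\theta_l}(d^\pi)$. Taking $\alpha$ small and then $N$ large gives

$$\inf_{d\in\mathcal D}\ \max_lV_{\theta_l}(d)\le0\tag{19}$$

for every finite family of experiments with costs in $\mathcal F_{\beta-3\delta}$.

Let $\theta_0$ be the experiment with one agent of phase $0$, $\psi=0$ and $y(t)=\mathbf 1\{t\ge0\}$. The set $\mathcal D_0:=\{d\in\mathcal D:V_{\theta_0}(d)\le1\}$ is bounded in $|\cdot|_\rho$ and compact under coordinatewise convergence.

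Call a cost *flat* if its $\psi$ vanishes near the origin. For a fixed experiment, $|x^d(t)-x^*|=O(\rho^t)$ uniformly on $\mathcal D_0$. If its cost is flat, then $e^d(t)$ vanishes after a time that is independent of $d\in\mathcal D_0$. For $t\le0$, $e^d(t)$ does not depend on $d$. Thus $\|e^d\|$ is continuous on $\mathcal D_0$ under coordinatewise convergence, and $V_\theta$ is lower semicontinuous by Fatou's lemma.

Apply (19) to families that contain $\theta_0$. By the finite intersection property, there is $d\in\mathcal D_0$ such that

$$\|x^d-x^*\|\le\Gamma\|e^d\|\tag{20}$$

for every experiment with a flat cost in $\mathcal F_{\beta-3\delta}$. We fix this $d$.

#### Step 6: Closing the Loop

A *run* consists of a cost, phases, any reference with $y(t)=0$ for $t<0$, and the sequences $x$ and $e$ given by (9) and (6). Since (9) is strictly causal, $e(t)$ can be prescribed freely in the range of $\Pi_t$ for $t\ge0$, by taking

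$$y(t)=x^*-\lambda^{-1}\big(\nabla\psi(x(t)-x^*)+e(t)\big).$$

We claim that every run with cost in $\mathcal F_{\beta-4\delta}$ satisfies

$$\sum_{s\le t}\rho^{-2s}|x(s)-x^*|^2\le\Gamma^2\sum_{s<t}\rho^{-2s}|e(s)|^2,\qquad t\ge0.\tag{21}$$

First take a flat cost in $\mathcal F_{\beta-3\delta}$ and replace $\psi$ by $\gamma\psi$, with $\gamma\in[0,1]$. Call $\gamma$ *good* if $\|x-x^*\|<\infty$ for every run whose disturbance eventually vanishes. The value $0$ is good by (10).

Suppose that $\gamma$ is good, and remove the disturbance of a run from time $t$ on. The modified run converges to $x^*$. By flatness, its reference eventually equals $x^*$, so it is an experiment. Then (20) gives (21) for $\gamma$.

Now let $|\gamma'-\gamma|\le1/(2\Gamma\beta)$. A run for $\gamma'$ is a run for $\gamma$ whose disturbance differs by at most $|x(s)-x^*|/(2\Gamma)$ at each time $s$. Applying (21) and letting $t\to\infty$ gives $\|x-x^*\|\le2\Gamma\|e\|$, so $\gamma'$ is good. After finitely many such steps we reach $\gamma=1$.

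Finally, take any cost in $\mathcal F_{\beta-4\delta}$, normalized by $\psi(0)=0$, and fix a run and a time $t$. Replace $\psi(u)$ by $\chi(\ln|u|)\psi(u)$, where $\chi:\mathbb R\to[0,1]$ is smooth and vanishes near $-\infty$. Require $\chi=1$ near the logarithms of the finitely many nonzero values of $|x(s)-x^*|$, $s\le t$. We can also make $\chi'$ and $\chi''$ uniformly as small as we wish. Since $|\psi(u)|\le\beta|u|^2/2$ and $|\nabla\psi(u)|\le\beta|u|$, the new cost is then a flat member of $\mathcal F_{\beta-3\delta}$. The run is unchanged up to time $t$, which proves (21).

#### Step 7: Finite Memory and Staggered Starts

Write $[v]_t:=\sup_{s\le t}\rho_1^{-s}|v(s)|$. Since $\rho<\rho_1$, (21) gives $[x-x^*]_t\le\Gamma_1[e]_{t-1}$ for $t\ge0$, with a constant $\Gamma_1$.

Replace $d_k$ by zero for $k\ge J$. The resulting coefficients $\tilde c_1,\dots,\tilde c_J$ sum to one. Because $|d_k|\le|d|_\rho\rho^{pk}$,

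$$\epsilon_J:=p\sum_k\rho_1^{-pk}|c_k-\tilde c_k|\to0\qquad\text{as }J\to\infty.$$

Let $(\tilde x,\tilde e)$ and $(x,e)$ be the runs of the two filters with the same reference. By (9) and (6),

$$[x-\tilde x]_t\le\frac{\epsilon_J}{\lambda}\big(\beta[\tilde x-x^*]_t+[\tilde e]_{t-1}\big),$$

$$[\tilde x-x^*]_t\le\Gamma_1[\tilde e]_{t-1}+(1+\Gamma_1\beta)[x-\tilde x]_t.$$

For large $J$ these inequalities give $[\tilde x-x^*]_t\le\Gamma_2[\tilde e]_{t-1}$, with a constant $\Gamma_2$.

Consider a solution of (3) under the rule (5) with coefficients $\tilde c_k$ and $\eta=1/\lambda$. By translating space and time, assume that $x^0=0$ and that the first start time is $0$. Under (5), an agent that has not started behaves like one that measures zero. The solution is therefore a run of the truncated filter. Its disturbance is that of (3) plus a term that vanishes for $s\ge t_*$ and is at most $L|x(s)-x^*|$ before. Since $\mathcal F_{\beta-4\delta}=\mathcal S_{\mu+\varepsilon,L-\varepsilon}$, this proves (P.2), and (P.1) follows. ■

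### B. Proof of Theorem 3.2

By Section IV, only the lower bound remains. We use a gain-margin argument in the spirit of [17] and [10].

Suppose that some rule has time constant $T$, and take the linear rule of Theorem 3.1. Set $\mu':=\mu+\varepsilon$, $L':=L-\varepsilon$ and $c(z):=\sum_kc_kz^{-k}$. Identify $\mathbb C^p$ with $\mathbb R^{2p}$, and give phase $j$ to the two agents that form the $j$-th complex coordinate. With $\nu:=e^{2\pi\mathrm i/p}$ and $m:=\lfloor p/2\rfloor$, define

$$H_{jl}:=\frac1p\sum_{k=1}^m\nu^{k(l-j)},\qquad Q(w):=\sum_{l=0}^{p-1}H_{0l}w^l=\frac1p\sum_{k=1}^m\frac{1-w^p}{1-w\nu^k}.$$

The matrix $H$ is an orthogonal projection. For $\gamma\in[0,1]$, the quadratic cost with minimizer $0$ and Hessian $\mu'I+\gamma(L'-\mu')H$ therefore belongs to $\mathcal S_{\mu',L'}$.

Let $w\ne0$, and apply the reference $y_j(t)=w^t$ for $t\ge0$. At times $t\ge pJ$ with $t\equiv j$, equation (9) gives $x_{j+l}(t)=c(w^p)w^{t+l}$ for $0\le l<p$, with indices taken modulo $p$. The disturbance thus vanishes for $t\ge pJ$ whenever

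$$\lambda-(\lambda-\mu')c(w^p)+\gamma(L'-\mu')Q(w)c(w^p)=0.\tag{22}$$

Equation (22) forces $c(w^p)\ne0$, so (P.2) implies $|w|\le e^{-1/(pT')}$. Consequently,

$$F(s):=\frac{(L'-\mu')\,Q(e^s)\,c(e^{ps})}{\lambda-(\lambda-\mu')c(e^{ps})}$$

is analytic on the half-plane $\operatorname{Re}s>-1/(pT')$, by the case $\gamma=0$. By the cases $\gamma\in(0,1]$, it takes no value in $(-\infty,-1]$ there.

Since $Q(1)=0$ and $c(1)=1$, we have $F(0)=0$ and $F'(0)=(L'/\mu'-1)Q'(1)$. The function $\sqrt{1+F}$ has positive real part and equals one at the origin. The Schwarz–Pick lemma for half-planes gives

$$(L'/\mu'-1)\,|Q'(1)|\le2pT'.\tag{23}$$

It remains to estimate $Q'(1)=-\frac12\sum_{k=1}^m\big(1+\mathrm i\cot(\pi k/p)\big)$. For $a\in(0,\pi/2]$ we have $1+\cot a\ge1/\sin a\ge1/a$. Also, $\sum_{k=1}^m1/k\ge\frac12\log_2(2m+2)$ by induction. Therefore

$$|Q'(1)|\ge\frac{p}{2\sqrt2\,\pi}\sum_{k=1}^m\frac1k\ge\frac{p\log_2p}{18}.$$

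Substituting in (23) and letting $\varepsilon\to0$ and $T'\to T$ gives $T\ge(\kappa-1)(\log_2p)/36$. ■

## VI. Conclusions

For identical deterministic agents with gradient feedback and uncoordinated timers, every size-independent exponential rate is attained by a robust constant-coefficient rule, up to arbitrarily small losses in rate and curvature range. For $\kappa\ge2$ and $p\ge2$, the optimal time constant is $\Theta(\kappa\log p)$, whereas a coordinated start gives $O(\sqrt\kappa)$. In this model, the need for coordination observed numerically in [1] thus applies to every local rule.

The proof is nonconstructive. It gives no bound on the memory $J$, and it uses very large networks. Quantitative versions for fixed $n$, and extensions to randomized agents and to costs with a prescribed graph structure, are not settled here.
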